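\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\title{Trust Games One Edge at a Time:\\ A Short Proof of the Shapley and Banzhaf Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the formulas of Ryz\'ak and Kroupa for the Shapley and Banzhaf values of the trust game on a loopless weighted directed graph, with two misprinted summation ranges corrected. The proof does not expand the game in unanimity games. Whether the $t$-th lightest edge entering a player supplies that player's external term depends on only $t+1$ players. Its effect on the Shapley value is determined by which of them arrive last and second to last in a random order. For nonnegative weights, the same description of an edge shows, without case analysis, that the game is totally balanced and has a one-point core.
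\end{abstract}

\section{Introduction}

We revisit the trust game of a weighted directed graph. A coalition in this game earns the weights of the edges between its members. Each member also earns the weight of the lightest edge that reaches it from outside. The main result of Ryz\'ak and Kroupa~\cite{RK} is a closed formula for the Shapley value of this game, together with its analogue for the Banzhaf value.

Their proof writes each minimum as a telescoping sum of weight increments along a chain of unanimity games. It then subtracts a correction for coalitions that contain every in-neighbor, and substitutes the values of unanimity games. The effect of an individual edge is extracted afterwards from the resulting formula.

We begin with the individual edge, which simplifies three things. First, the value formulas follow from the definitions and one elementary probability per player and edge. No M\"obius transform, correction term or lemma on unanimity games is involved. Second, the marginal effects of the weights need no separate calculation, since they are these same probabilities. Summation by parts enters only to translate our formulas into the longer form used in~\cite{RK}. Finally, for nonnegative weights, a single inequality replaces the three-case proof of total balancedness.

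\paragraph{Related work}
The game comes from Bandhana, Kroupa and Garc\'ia~\cite{BKG}, who are credited in~\cite{RK} with showing that it is monotone, superadditive and has a nonempty core. The formulas, marginal effects and stability results proved below are due to Ryz\'ak and Kroupa~\cite{RK}, whose derivation of the formulas is the only earlier one we know. Our contribution is the shorter route, and its tools are classical. The equal split of internal edges goes back to Deng and Papadimitriou~\cite{DP}. Our edge games are MC-net rules with one negated literal, and our count is a particularly easy case of the one made by Ieong and Shoham~\cite{IS} for general rules. Michalak et al.~\cite{M} use similar random-order arguments for network centralities. Sprumont~\cite{Sp} introduced population monotonic allocation schemes and related them to sums of monotone simple games with veto players; this idea underlies Section~\ref{sec:core}. None of these results is assumed in our proofs.

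Section~\ref{sec:model} splits the game into edge games. Sections~\ref{sec:shapley} and~\ref{sec:banzhaf} compute the two values, Section~\ref{sec:core} treats the core, and Section~\ref{sec:conclusion} contains closing remarks.

\section{Trust Game}\label{sec:model}

Let $G=(N,E)$ be a finite directed graph without loops, with a weight $a_{kj}$ on each edge $(k,j)$. In~\cite{RK} the weights lie in $[0,1]$. Here they are arbitrary real numbers unless stated otherwise.

\begin{definition}[Trust game]
For $j\in N$ and $S\subseteq N$, put
\[
w_j(S)=\min\{a_{kj}:(k,j)\in E,\ k\notin S\}
\]
if $j\in S$ and this set is nonempty, and $w_j(S)=0$ otherwise. The \emph{external game} is $w=\sum_{j\in N}w_j$, and the \emph{trust game} is
\[
v(S)=\sum_{(k,j)\in E:\ k,j\in S}a_{kj}+w(S).
\]
\end{definition}

Excluding loops loses nothing. A loop at $i$ never enters a minimum, so it would merely add $a_{ii}$ to every marginal contribution of $i$.

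List the in-neighbors of $j$ as $j_1,\dots,j_{m_j}$ by nondecreasing weight $b_j(t):=a_{j_tj}$, breaking ties in any fixed way, and put $b_j(0):=0$. When a player $i$ is fixed and $(i,j)\in E$, we write $r_j$ for the position of $i$ in this list, so that $b_j(r_j)=a_{ij}$. Let $T_j(t)=\{j,j_1,\dots,j_{t-1}\}$, a set of $t$ players. To the edge $(j_t,j)$ we attach the \emph{edge game}
\[
h_{j,t}(S)=
\begin{cases}
1,&\text{if } T_j(t)\subseteq S\text{ and } j_t\notin S,\\
0,&\text{otherwise.}
\end{cases}
\]

\begin{lemma}[Edge decomposition]\label{lem:edge}
For every $j\in N$ we have $w_j=\sum_{t=1}^{m_j}b_j(t)\,h_{j,t}$.
\end{lemma}

\begin{proof}
Both sides equal $b_j(t)$ if $j\in S$ and $j_t$ is the first in-neighbor of $j$ missing from $S$. Both vanish if $j\notin S$ or no in-neighbor is missing.
\end{proof}

\section{Shapley Value}\label{sec:shapley}

Let the players arrive in a uniformly random order. The Shapley value~\cite{Sh} of player $i$ in a game $g$ is
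\begin{equation}\label{eq:def}
\phi_i(g)=\mathbb E\bigl[g(P\cup\{i\})-g(P)\bigr],
\end{equation}
where $P$ is the set of players who arrive before $i$. It is linear in $g$.

\begin{theorem}[Shapley value of the external game]\label{thm:shapley}
For every $i\in N$,
\begin{equation}\label{eq:short}
\phi_i(w)=\sum_{t=1}^{m_i}\frac{b_i(t)}{t(t+1)}
+\sum_{j:(i,j)\in E}\Biggl(\,\sum_{t=r_j+1}^{m_j}\frac{b_j(t)}{t(t+1)}-\frac{a_{ij}}{r_j+1}\Biggr).
\end{equation}
Equivalently, in the form used in~\cite[Theorem~3.1]{RK},
\begin{equation}\label{eq:long}
\begin{split}
\phi_i(w)={}&\sum_{t=1}^{m_i}\frac{b_i(t)-b_i(t-1)}{t}-\frac{b_i(m_i)}{m_i+1}\\
&+\sum_{j:(i,j)\in E}\Biggl(\,\sum_{t=r_j+1}^{m_j}\frac{b_j(t)-b_j(t-1)}{t}-\frac{b_j(m_j)}{m_j+1}\Biggr).
\end{split}
\end{equation}
\end{theorem}

\begin{proof}
The game $h_{j,t}$ depends only on the $t+1$ players $j,j_1,\dots,j_t$, whose relative order is uniform. A player $i\in T_j(t)$ switches it from $0$ to $1$ exactly when this order ends with $i,j_t$. The player $j_t$ switches it from $1$ to $0$ exactly when this order ends with $j_t$. No other change is possible. Hence
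\begin{equation}\label{eq:edge}
\phi_i(h_{j,t})=
\begin{cases}
\dfrac1{t(t+1)},& i\in T_j(t),\\[9pt]
-\dfrac1{t+1},& i=j_t,\\[7pt]
0,&\text{otherwise.}
\end{cases}
\end{equation}
The first case occurs when $j=i$, or when $(i,j)\in E$ and $t>r_j$. The second occurs when $(i,j)\in E$ and $t=r_j$. Multiplying by $b_j(t)$ and summing over $j$ and $t$ gives~\eqref{eq:short}, by Lemma~\ref{lem:edge}.

Formula~\eqref{eq:long} is the same expression regrouped. Indeed, for any numbers $q_t$ and any $0\le s\le m_j$, comparing the coefficients of each $b_j(t)$ gives
\begin{equation}\label{eq:parts}
\sum_{t=s+1}^{m_j}b_j(t)(q_t-q_{t+1})-b_j(s)\,q_{s+1}
=\sum_{t=s+1}^{m_j}\bigl(b_j(t)-b_j(t-1)\bigr)q_t-b_j(m_j)\,q_{m_j+1}.
\end{equation}
Take $q_t=1/t$, with $s=0$ for $j=i$ and $s=r_j$ for $(i,j)\in E$.
\end{proof}

Write $d_i=\sum_{j:(i,j)\in E}a_{ij}+\sum_{j:(j,i)\in E}a_{ji}$ for the total weight of the edges at $i$.

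\begin{corollary}[Shapley value of the trust game]\label{cor:shapley}
For every $i\in N$ we have $\phi_i(v)=d_i/2+\phi_i(w)$.
\end{corollary}

\begin{proof}
An edge becomes internal when its later endpoint arrives, and each endpoint is the later one with probability $1/2$.
\end{proof}

This completes the proof of the main result. Once the in-neighbors are sorted, suffix sums in~\eqref{eq:short} give the values of all players in $O(|N|+|E|)$ arithmetic operations.

\paragraph{Comparison with the original statements}
Our statements correct two misprinted ranges in~\cite{RK}. The inner sum in~\eqref{eq:long} is printed there with upper limit $m_i$ in place of $m_j$. Also, the internal term in~\cite[Corollary~3.3]{RK} is summed only over pairs joined in both directions, whereas every edge at $i$ must count.

To see that both corrections are needed, take $N=\{1,2,3\}$ and $E=\{(1,3),(2,3)\}$, with $a_{13}=0$ and $a_{23}=1$. Then $v(S)=1$ if $S$ contains player $3$ and another player, and $v(S)=0$ otherwise. This is the glove game, with Shapley value $(\frac16,\frac16,\frac23)$. The first misprint would give player $1$ the value $-\frac13$, and the second would give player $3$ the value $\frac16$.

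The unanimity decomposition, although not needed, is also a consequence. Let $u_T(S)$ be the indicator of $T\subseteq S$. Since $h_{j,t}=u_{T_j(t)}-u_{T_j(t+1)}$, identity~\eqref{eq:parts} with $s=0$ and $q_t=u_{T_j(t)}(S)$ turns Lemma~\ref{lem:edge} into~\cite[Lemma~2.3]{RK}:
\[
w_j=\sum_{t=1}^{m_j}\bigl(b_j(t)-b_j(t-1)\bigr)u_{T_j(t)}-b_j(m_j)\,u_{T_j(m_j+1)}.
\]

\paragraph{Interpretation of the Shapley value}
By~\eqref{eq:edge} and Corollary~\ref{cor:shapley}, the weight of the edge $(j_t,j)$ is divided in the following shares:
\begin{itemize}
\item $\frac12+\frac1{t(t+1)}$ to its head $j$;
\item $\frac12-\frac1{t+1}$ to its tail $j_t$;
\item $\frac1{t(t+1)}$ to each of the earlier in-neighbors $j_1,\dots,j_{t-1}$.
\end{itemize}
The shares depend only on the rankings. So if this weight changes by $\varepsilon$ and the rankings are preserved, each player's value changes by $\varepsilon$ times that player's share. These are the coefficients of the marginal effects in~\cite[Lemma~3.5]{RK}. They also yield the criterion stated in~\cite[Lemma~3.6]{RK}.

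\begin{lemma}[Players of value zero]
Let all weights be nonnegative. Then $\phi_i(v)=0$ if and only if every edge entering $i$ has weight $0$ and every out-neighbor $j$ of $i$ has $m_j=1$ or $b_j(m_j)=0$.
\end{lemma}

\begin{proof}
All shares are nonnegative, and $i$ has a positive share of each edge entering $i$. Its share of an edge entering $j\ne i$ is zero unless $(i,j)\in E$ and $m_j\ge2$. In that case it has a positive share of the edge of rank $m_j$, which is the heaviest. Thus it receives nothing from the edges entering $j$ exactly when $b_j(m_j)=0$.
\end{proof}

\section{Banzhaf Value}\label{sec:banzhaf}

The Banzhaf value $\beta_i(g)$ is the expectation in~\eqref{eq:def} when each player other than $i$ belongs to $P$ independently with probability $1/2$.

\begin{theorem}[Banzhaf value of the trust game]
For every $i\in N$,
\[
\beta_i(v)=\frac{d_i}2+\sum_{t=1}^{m_i}\frac{b_i(t)}{2^t}
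+\sum_{j:(i,j)\in E}\Biggl(\,\sum_{t=r_j+1}^{m_j}\frac{b_j(t)}{2^t}-\frac{a_{ij}}{2^{r_j}}\Biggr).
\]
\end{theorem}

\begin{proof}
An edge at $i$ becomes internal when its other endpoint lies in $P$, which gives $d_i/2$. The game $h_{j,t}$ prescribes the presence or absence of $t+1$ players. One of them changes its worth exactly when the other $t$ are as prescribed, which has probability $2^{-t}$. Thus $\beta_i(h_{j,t})$ equals $2^{-t}$, $-2^{-t}$ and $0$ in the three cases of~\eqref{eq:edge}. Multiply by $b_j(t)$ and sum as before.
\end{proof}

Identity~\eqref{eq:parts} with $q_t=2^{1-t}$ rewrites this as the formula of~\cite[Theorem~4.2]{RK}, with the same two ranges corrected. For rank-preserving changes, the marginal effects are again the coefficients of the weights.

\section{Core of the Trust Game}\label{sec:core}

The core of the subgame on $S\subseteq N$ consists of the vectors $y\in\mathbb R^S$ with $\sum_{j\in T}y_j\ge v(T)$ for all $T\subseteq S$, and with equality for $T=S$. The game is \emph{totally balanced} if all these cores are nonempty. We use the allocations and the uniqueness argument of~\cite[Section~5]{RK}. The saving lies in checking the core inequalities.

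\begin{lemma}[Total balancedness and the core]
Let all weights be nonnegative. Then $v$ is totally balanced, and its core consists of the single vector $c$ given by $c_j=\sum_{k:(k,j)\in E}a_{kj}$.
\end{lemma}

\begin{proof}
Say that $S$ \emph{collects} the edge $(j_t,j)$ if $\{j,j_t\}\subseteq S$ or $T_j(t)\subseteq S$. Equivalently, either the edge is internal to $S$ or $h_{j,t}(S)=1$, and these two alternatives exclude each other. Let $x_j(S)$ be the total weight of the edges entering $j$ that $S$ collects. By Lemma~\ref{lem:edge}, $v(S)=\sum_{j\in S}x_j(S)$. A collected edge stays collected when the coalition grows, so for $T\subseteq S$,
\[
\sum_{j\in T}x_j(S)\ \ge\ \sum_{j\in T}x_j(T)=v(T).
\]
Hence $(x_j(S))_{j\in S}$ lies in the core of the subgame on $S$. For $S=N$ this vector is $c$.

The coalition $N\setminus\{i\}$ collects exactly the edges that do not enter $i$. So every $y$ in the core of $v$ satisfies $y_i\le v(N)-v(N\setminus\{i\})=c_i$ for all $i$. Both $y$ and $c$ sum to $v(N)$, and therefore $y=c$.
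\end{proof}

In the three-player example of Section~\ref{sec:shapley}, the core allocation is $(0,0,1)$. It differs from both the Shapley value and the Banzhaf value $(\frac14,\frac14,\frac34)$.

\section{Conclusion and future directions}\label{sec:conclusion}

An edge supplies the external term of its head when the head and all earlier in-neighbors are present and its tail is absent. Both value formulas record how often an arriving player makes this condition true or false. When the tail makes it false, the edge becomes internal, so the coalition keeps its weight. For nonnegative weights, this is why the game is totally balanced.

\paragraph{Future research directions}
Ryz\'ak and Kroupa ask what happens when the minimum is replaced by another aggregation rule. Our argument suggests separating two questions for rules that select one outside edge. For the values, one needs the probability that an arrival selects or deselects a given edge. For stability, one can test whether a growing coalition ever loses an edge it has collected. We leave such rules for further study.

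\end{document}
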